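# Anchor Invariance and Convergence Analysis for 3D Invariant-EKF SLAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output of the right-invariant EKF (RI-EKF) for 3D point feature SLAM is unchanged by a stochastic rigid body transformation that is independent of the estimation error. Moving the global frame onto the robot or onto landmarks is a transformation *correlated* with that error. We show that RI-EKF is not invariant under such re-anchoring. We then ask whether another retraction can be, while keeping two convergence properties of RI-EKF: (A) observing a new landmark leaves the other landmarks alone, and (B) relocalizing against exactly known landmarks leaves all map distances and their variances alone.

In the general EKF framework (a smooth retraction and no covariance reset), the anchor invariant filters are exactly those whose output is that of a robocentric EKF. With $N\ge4$ landmarks, none of them has both properties. If (A) is dropped and the filter must handle every map of $N\ge3$ distinct, non-collinear landmarks, then (B) is attainable if and only if $N\le4$. Its one-observation version is attainable if and only if $N\le6$. These thresholds are topological. Outside the framework, a modified RI-EKF that transports its covariance is anchor invariant, and has (A) and (B) whenever no $N-1$ landmarks are collinear.

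## I. Introduction

The extended Kalman filter (EKF) for Simultaneous Localization and Mapping (SLAM) has long been known to become overconfident [2], [3]. Robocentric filters [4] and observability-constrained filters [5] reduce the problem. Barrau and Bonnabel [6] showed that the right-invariant EKF (RI-EKF) keeps the unobservable directions correct at every linearization point.

Zhang et al. [1] placed RI-EKF in a *general EKF framework*, in which a filter is specified by a retraction. They proved two convergence theorems for it. They also proposed a design principle: since the observations do not depend on the global frame, the output of a filter should be invariant under stochastic rigid body transformations. Later work shows that a constant unobservable subspace suffices for correct observability [7], and is necessary under additional hypotheses [8]. The approach has recently been extended to distributed SLAM [9].

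The transformation in [1] is independent of the estimation error. A change of frame in practice usually is not. The new frame is attached to the robot or to a few landmarks, as in submap joining [10] and in gauge fixing for bundle adjustment [11]. The true observations are unaffected by this too. Is RI-EKF unaffected? If not, can a better retraction obtain this invariance and keep the convergence theorems of [1]? We have not found these questions in the literature.

In this paper, we answer both. RI-EKF depends on the anchoring (Theorem 1), and we characterize the retractions that do not (Theorem 2). For $N\ge4$, none of them keeps both convergence properties (Theorem 3). Keeping only the second, on all maps with distinct non-collinear landmarks, is possible up to exactly four landmarks, or six for a single observation (Theorem 4). The failure for $N\ge5$ has a sharp worst-case size (Theorem 5). A covariance transport removes the conflict, provided that no $N-1$ landmarks are collinear (Theorem 6). Finally, Theorem 7 gives a restriction on arbitrary mean-covariance filters that can update with a single landmark.

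Several ingredients come from elsewhere. Covariance transport after an update is known as a reset step [12]. Our splitting of a correction resembles the inner constraints of [11] and the separation of rotation from deformation in mechanics [13]. It is known that point clouds admit no continuous choice of body frame [13], [14]. That fact does not settle our question, because a filter needs only a basis of the error space, and suitable bases do exist for four or six landmarks. The integrality argument behind the threshold six is the classical one for immersions of projective spaces [15].

Section II states the problem, and Section III examines RI-EKF. Section IV establishes the limits of the general EKF framework. Section V goes outside the framework, and Section VI concludes. Proofs are in the Appendix.

**Notations:** A map is a vector $y=(y^1,\dots,y^N)\in\mathbb R^{3N}$. A rigid motion $g\in\mathbb{SE}(3)$ with rotation $R_g$ acts on every block, and $g_*=I_N\otimes R_g$. We put $V(y)(\omega,t)=(\omega\times y^i+t)_i$ and let $\mathcal V_y$ be the range of $V(y)$. For $\omega\in\mathbb R^3$, $\exp(\omega)$ is the associated rotation and $J(\omega)=\int_0^1\exp(s\omega)\,ds$. A subscript $O$ selects the blocks of the landmarks in $O$.

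## II. Problem Statement

### A. Model and general EKF framework

As in [1], the state is $X=(R,p,f^1,\dots,f^N)$. The number $N\ge3$ is fixed. The robot moves by
$$R\leftarrow R\exp(u_\theta+\epsilon_\theta),\qquad p\leftarrow p+R(u_p+\epsilon_p),\qquad \epsilon\sim\mathcal N(0,\Phi).$$
It observes $y^i(X)=R^\top(f^i-p)$ for $i$ in a set $O$, with additive Gaussian noise of covariance $\Psi\succ0$. A stationary robot has $u=0$ and $\Phi=0$. The state is determined by the pose $(R,p)$ and the robocentric map $y(X)$.

A *domain* is a nonempty connected open set $\mathcal Y\subset\mathbb R^{3N}$ closed under rigid motions. A map is *regular* if its landmarks are distinct and not all collinear. The regular maps form a domain $\mathcal Y_N$.

A *general EKF* on $\mathcal Y$ has state space $\{X:y(X)\in\mathcal Y\}$ and is specified by a retraction. This is a smooth mapping $(X,e)\mapsto X\oplus e$ into the state space, with $e\in\mathbb R^{3N+6}$, such that $X\oplus0=X$ and the derivative in $e$ at $0$ is invertible. An estimate $(\hat X,P)$ stands for $X=\hat X\oplus e$ with $e\sim\mathcal N(0,P)$, and is propagated by linearization.

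Let $H(X)=\partial_e\,y(X\oplus e)|_{e=0}$ and $\hat y=y(\hat X)$. With the Kalman gain $K$, the update is
$$e=K(z-\hat y_O),\qquad \hat X\leftarrow\hat X\oplus e,\qquad P\leftarrow P^+=(I-KH_O)P. \tag{1}$$
The *output* is $\hat y$, and its reported covariance is $C=HPH^\top$.

### B. Correlated rigid body transformations

The stochastic rigid body transformation of [1] moves the robot and the landmarks by $x\mapsto\exp(\Theta_1)\bar Rx+\bar T+\Theta_2$, where $\Theta$ is zero-mean Gaussian with covariance $\Sigma$. Let $Q_1$ and $Q_2$ be the Jacobians of the transformed error with respect to $e$ and $\Theta$. The transformed estimate has its mean moved by $(\bar R,\bar T)$, and its covariance is
$$P'=\begin{bmatrix}Q_1&Q_2\end{bmatrix}\begin{bmatrix}P&\Gamma\\ \Gamma^\top&\Sigma\end{bmatrix}\begin{bmatrix}Q_1&Q_2\end{bmatrix}^\top ,\tag{2}$$
where $\Gamma$ is the cross-covariance of $e$ and $\Theta$.

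**Definition 1.** A filter is *anchor invariant* if transforming its initial estimate by (2), with any positive semidefinite joint covariance, never changes the outputs obtained from the same data.

Definition 2 of [1] is the case $\Gamma=0$. Attaching the frame to the robot or to landmarks makes $\Theta$ a linear function of $e$.

**Lemma 1.** *A filter is anchor invariant if and only if its outputs depend on the initial estimate only through $(\hat y,C)$.*

*Proof:* See Appendix A.

### C. The two convergence properties

The following properties express the two scenarios of [1] through their effect on the map. Landmark labels are arbitrary.

**Definition 2 (Property A).** Suppose that the error of $y^i$ is uncorrelated with the errors of the pose and of every other $y^j$, as it is just after landmark $i$ is initialized. If the stationary robot observes landmark $i$ alone, then $\hat y^j$ and $C_{jj}$ are unchanged for all $j\ne i$.

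**Definition 3 (Property B$_l$).** Suppose that $C_{OO}=0$, which is the limit reached in [1] after infinitely many stationary observations of $O$. The robot takes one step, with any $u$ and $\Phi$, and then observes $O$ a total of $l$ times while stationary. After each of these updates, the estimate and the reported variance of every $|y^i-y^j|^2$ are the same as before the step.

Both properties are required for all observed values.

## III. The Invariant EKF under Re-anchoring

RI-EKF has domain $\mathbb R^{3N}$, error $e=(e_\theta,e_p,e^1,\dots,e^N)$ and retraction
$$X\oplus e=\exp(e)X=\big(\exp(e_\theta)R,\ \exp(e_\theta)p+J(e_\theta)e_p,\ (\exp(e_\theta)f^i+J(e_\theta)e^i)_i\big).$$

**Theorem 1.** *Let $\delta=He$, $C^+=HP^+H^\top$ and $\omega=-\hat R^\top e_\theta$. The update of RI-EKF gives*
$$\hat y^i\leftarrow\hat y^i+J(\omega)\delta^i,\qquad C\leftarrow\exp(\omega)_*\,C^+\exp(\omega)_*^\top .\tag{3}$$
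*RI-EKF has Property A and Property B$_l$ for every $l$, but it is not anchor invariant.*

*Proof:* See Appendix A.

The quantities $\delta$ and $C^+$ depend only on $(\hat y,C)$ and the data. The vector $\omega$ is the correction to the orientation of the global frame as seen from the robot, so it depends on what that frame is attached to.

The following scenario illustrates the effect. Let $y\sim\mathcal N(\hat y,C)$ with $C$ block diagonal, $\hat y^2-\hat y^1=(b,0,0)$ and $\hat y^3-\hat y^1=(0,1,0)$. The stationary robot observes landmark 2 and obtains $\delta^2=(0,s,0)$.

- If the frame is attached to the robot, then $\omega=0$ and (3) is the exact posterior.
- If the frame has its origin at landmark 1, its first axis through landmark 2, and landmark 3 in its first coordinate plane, then $\omega=(0,0,s/b)$.

In the second case, an unobserved landmark with covariance proportional to $\operatorname{diag}(\kappa,1,1)$ keeps its mean, but its ellipsoid turns by $s/b$. Its expected normalized error squared changes from $3$ to $3+(\kappa+\kappa^{-1}-2)\sin^2(s/b)$. For a 5 cm correction, a 10 cm baseline and $\kappa=100$, this is about $25.5$.

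## IV. Invariance and Convergence Analysis

### A. The anchor invariant retractions

**Theorem 2.** *A general EKF on $\mathcal Y$ is anchor invariant if and only if there are a constant matrix $\Pi$ of rank $3N$ and a retraction $\boxplus$ on $\mathcal Y$ such that*
$$y(X\oplus e)=y(X)\boxplus\Pi e\qquad\text{for all }X,e.\tag{4}$$

*Proof:* See Appendix B.

Thus the output must be that of a robocentric EKF. A constant kernel of $H$, the condition studied in [7], [8], is necessary. RI-EKF shows that it is not sufficient.

We call the invertible matrix $E(y)=\partial_\eta(y\boxplus\eta)|_{\eta=0}$ the *error basis* of the filter. In terms of it, the update is
$$\hat y^+=\hat y\boxplus E(\hat y)^{-1}\delta,\qquad C\leftarrow\tau C^+\tau^\top,\qquad \tau=E(\hat y^+)E(\hat y)^{-1}.\tag{5}$$
The *additive robocentric EKF* has $y\boxplus\eta=y+\eta$. It has Property A. It fails B$_1$, because $|d+\omega\times d|>|d|$ whenever $\omega\times d\neq0$.

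### B. Both convergence properties

**Theorem 3.** *Let $N\ge4$. On no domain is there an anchor invariant general EKF with Properties A and B$_2$.*

*Proof:* See Appendix D.

This obstruction is local, so restricting the filter to a favourable set of maps does not help. We therefore give up Property A.

### C. The second convergence property alone

**Theorem 4.** *Let $N\ge3$. An anchor invariant general EKF with Property B$_l$, whose domain contains every regular map, exists if and only if*
$$N\le6\quad\text{for } l=1,\qquad\qquad N\le4\quad\text{for } l\ge2 .$$

*Proof:* See Appendix E.

The failure cannot be made uniformly small. A correction that moves the map rigidly by $g$ should move its covariance by $g_*$. Let $g_\alpha$ be the rotation by angle $\alpha$ about a line. We measure the error of the transport in (5), per radian of correction, by
$$\mu=\sup\Big\|\frac{d}{d\alpha}\Big|_{\alpha=0}\big(E(g_\alpha y)E(y)^{-1}-g_{\alpha*}\big)\Big\|_2 ,$$
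where the supremum is over all regular maps $y$ and all lines.

**Theorem 5.** *Among anchor invariant general EKFs whose domain contains every regular map, the minimum of $\mu$ is $0$ for $N=3,4$ and exactly $1$ for $N\ge5$. The value $1$ is attained by the additive robocentric EKF.*

*Proof:* See Appendix F.

From five landmarks on, no such filter does better in the worst case than one that never rotates its covariance at all.

**Remark 1.** The obstruction is not caused by nearly degenerate maps. For $N\ge7$, identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, fix distinct heights $h_j$, and take
$$y^j=\Big(\sum_{k=1}^3\zeta_k\,e^{2\pi\mathrm i jk/N},\ h_j\Big),\qquad \zeta\in\mathbb C^3,\quad|\zeta|=1.$$
Each of these maps has horizontal scatter matrix $(N/2)I_2$. The proof of $\mu\ge1$ applies unchanged to this family.

**Remark 2.** Theorems 4 and 5 do need an assumption on the domain. Where three designated landmarks are non-collinear, they define a triad $F(y)\in\mathbb{SO}(3)$. The basis $E=I_N\otimes F(y)$ then yields every B$_l$ for every $N$, by Lemma 2 below. In planar SLAM two distinct landmarks already define such a frame, so these thresholds are specific to 3D.

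## V. Beyond the General EKF Framework

### A. A split update

In (5), the transport $\tau$ is the quotient of two values of one error basis. The obstructions disappear when this restriction is lifted. The following filter applies the overall rigid motion in a correction to the covariance as well as to the mean. Here $\mathcal I$ is a nonempty set of landmarks that depends only on $O$, and $\mathrm{ad}$ is the adjoint matrix of [1].

**Algorithm 1 (update of Split-RI-EKF).**

1. Compute $e$ and $P^+$ as in RI-EKF.
2. Find $(\nu,b)$ minimizing $\sum_{i\in\mathcal I}|e^i-\nu\times\hat f^i-b|^2$. If $\nu$ is not unique, take the one of least norm.
3. Put $e_g=(e_\theta+\nu,\,b,\dots,b)$.
4. Set $\hat X\leftarrow\exp(e_g)\exp(e-e_g)\hat X$ and $P\leftarrow \mathrm{ad}_{\exp(e_g)}P^+\mathrm{ad}_{\exp(e_g)}^\top$.

Propagation is as in RI-EKF. The additional cost is $O(N^2)$ per update, by the block structure of $\mathrm{ad}$.

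**Theorem 6.** *Split-RI-EKF is anchor invariant. It coincides with RI-EKF in the scenario of Property A if $i\notin\mathcal I$. It coincides with RI-EKF in the scenario of Property B$_l$ if the landmarks in $\mathcal I$ are not collinear.*

*Proof:* See Appendix G.

Taking $\mathcal I$ to be all landmarks gives every B$_l$ on all regular maps, for every $N$. Processing the observations one at a time, with $\mathcal I$ all the other landmarks, gives Property A as well, and keeps B$_l$ whenever no $N-1$ landmarks are collinear. Table I uses the second choice.

**TABLE I. Invariance and convergence properties.**

| Filter | Invariant for $\Gamma=0$ | Anchor invariant | A | B$_l$ |
|---|---|---|---|---|
| RI-EKF | Yes | No | Yes | Yes |
| Additive robocentric EKF | Yes | Yes | Yes | No |
| Split-RI-EKF | Yes | Yes | Yes | Yes, if no $N-1$ landmarks are collinear |

### B. A restriction on arbitrary filters

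In Algorithm 1, an unobserved landmark can affect the update of the others. For single-landmark updates, some such dependence is unavoidable. The next result assumes neither a retraction nor any continuity.

**Theorem 7.** *Consider any rule that updates a mean and a covariance, for states with two or three landmarks, from an observation of landmark 1. Suppose that:*

1. *the new output depends on the prior only through $(\hat y,C)$;*
2. *deleting an unobserved landmark beforehand does not change the output for the remaining two;*
3. *if the landmarks have zero covariance in the global frame, their estimated distances do not change.*

*Then for every non-collinear triangle $\hat y$ and every $\varepsilon>0$, there is an update with $C,\Psi=O(\varepsilon^2)$ and innovation $O(\varepsilon)$ for which the following holds. The correction of $y^2-y^1$ or of $y^3-y^1$ differs from the corresponding nonzero Kalman correction by at least $1/\sqrt2$ times the length of the latter.*

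*Proof:* See Appendix H.

No rule with these three properties agrees with the Kalman filter even to first order. RI-EKF gives up the first, Split-RI-EKF the second, and the additive robocentric EKF the third.

## VI. Conclusion

In this work, the invariance principle of [1] was extended to changes of frame that are correlated with the error. Within the general EKF framework and for $N\ge4$, the extended principle is incompatible with the two convergence properties of RI-EKF. On all regular maps it is compatible with the second property up to exactly four landmarks, or six for one observation. A split update with covariance transport reconciles the three requirements on maps with no $N-1$ collinear landmarks. These results concern exact and worst-case properties. Their effect on typical accuracy remains to be measured in simulations and experiments.

## Appendix

### A. Proofs of Lemma 1 and Theorem 1

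*Lemma 1.* Rigid body transformations preserve $y$. Hence the new Jacobian $H'$ satisfies $H'Q_1=H$ and $H'Q_2=0$, and (2) preserves $(\hat y,C)$.

Conversely, choose $(\bar R,\bar T)$ to move the estimated pose to the identity. Choose $\Theta$, linear in $e$, to cancel the linearized pose error. The resulting estimate is determined by $(\hat y,C)$. So any two estimates with the same $(\hat y,C)$ can be transformed into the same one. ∎

*Theorem 1.* We have $(He)^i=\hat R^\top(e^i-e_p)$ and $\exp(-e_\theta)J(e_\theta)=J(-e_\theta)$. Substituting into the retraction gives the first formula of (3). The new $\hat R^\top$ is $\exp(\omega)\hat R^\top$, which gives the second.

In the scenario of Property A, $e^i-e_p$ is uncorrelated with every block of the error except $e^i$. So only block $i$ of the correction is nonzero, and only the $(i,i)$ block of $P$ changes. Property A follows.

For Property B$_l$, let $U=\{e:e^i=\hat f^i\times e_\theta\text{ for all }i\}$. These are the errors that move no landmark in the global frame. The propagation Jacobian is the identity, and $\ker H_O$ is constant. After the step, therefore, $P=P_0+P_1$, where $P_0$ is the initial covariance, $H_OP_0=0$, and $P_1$ has range in $U$.

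An update with any landmarks of $O$ keeps this form and produces $e\in U$. Since $J(e_\theta)(e_\theta\times f)=(\exp(e_\theta)-I)f$, no $\hat f^i$ moves, and $U$ stays the same. The covariance of the landmark errors $e^i-\hat f^i\times e_\theta$ depends only on $P_0$ and $\hat f$, so it is unchanged too.

Finally, start with zero pose covariance and $C\succ0$, so that $\omega=0$. Take $\Theta_1=-\hat R\Lambda He$ and $\Theta_2=0$, for any $3\times3N$ matrix $\Lambda$. This leaves $\delta$ unchanged and gives $\omega=\Lambda\delta$. By (3), the output depends on $\Lambda$. ∎

### B. Proof of Theorem 2

Suppose that (4) holds. Then $H=E(\hat y)\Pi$, which gives (5). The propagation of $(\hat y,C)$ depends only on $(\hat y,C)$ and the data, by the chain rule. Lemma 1 gives anchor invariance.

Conversely, assume anchor invariance. Fix $X$ and a right inverse $\sigma$ of $H(X)$, and start from $P=\sigma C\sigma^\top$ with $C\succ0$. Let the stationary robot observe all landmarks with $\Psi=I$. Then
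$$e=\sigma\delta,\qquad P^+=\sigma C^+\sigma^\top,\qquad C^+=(C^{-1}+I)^{-1}.$$
Here $\delta$ can be any vector, and $C^+$ any matrix with $0\prec C^+\prec I$. By Lemma 1,
$$y(X\oplus\sigma\delta)=\rho(y(X),\delta)\tag{6}$$
for a function $\rho$ that depends neither on $\sigma$ nor on the pose. It is smooth, as one sees by taking the identity pose and $\sigma=H^\dagger$.

The new covariance of $y$ is $C_1=TC^+T^\top$, where $T=H(X\oplus\sigma\delta)\sigma$. Observe all landmarks again. The derivative of the second output in the second innovation, at zero, is $C_1(C_1+I)^{-1}$. Hence $C_1$ does not depend on $\sigma$.

If $T$ and $T'$ come from two right inverses, then $TC^+T^\top=T'C^+T'^\top$ on an open set of symmetric matrices $C^+$, and thus on all of them. For small $\delta$, both $T$ and $T'$ are near $I$. Testing with rank-one matrices gives $T'=\pm T$, and so $T'=T$.

Define the bilinear mapping $\beta(e,e')=\frac{d}{dt}\big|_{t=0}H(X\oplus te)\,e'$. We have shown that $\beta(\sigma\delta,\sigma\delta')$ does not depend on $\sigma$. For independent $\delta,\delta'$ and any $n,n'\in\ker H(X)$, some right inverse sends $\delta$ to $\sigma\delta+n$ and $\delta'$ to $\sigma\delta'+n'$. Therefore
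$$\beta(\sigma\delta+n,\ \sigma\delta'+n')=\beta(\sigma\delta,\sigma\delta').$$
By continuity this holds for all $\delta,\delta'$. Setting $\delta=0$, and then $\delta'=0$, gives $\beta(n,\cdot)=0$ and $\beta(\cdot,n')=0$.

The first identity says that $H$ is constant on each connected set $\{X:y(X)=y\}$. The second says that $\dot H=(\dot HH^\dagger)H$ along every curve, so $\ker H$ is constant on the connected state space. Thus $H(X)=E(y(X))\Pi$, with $\Pi$ constant and $E$ smooth and invertible.

Every $e$ with $He\ne0$ equals $\sigma He$ for some right inverse $\sigma$. By (6) and continuity, (4) holds with $y\boxplus\eta=\rho(y,E(y)\eta)$. ∎

### C. Property B and the error basis

Call a smooth basis $E$ *equivariant* if $E(gy)=g_*E(y)$ for all $g,y$. Call it *projectable* if the columns of $E(gy)-g_*E(y)$ lie in $\mathcal V_{gy}$ for all $g$ and all non-collinear $y$.

**Lemma 2.**

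*(a) Let $N\ge4$, and consider an anchor invariant general EKF on any domain. If it has B$_1$, its basis is projectable. If it has B$_2$, its basis is equivariant.*

*(b) Let $\mathcal Y\subset\mathcal Y_N$ be a domain. Every projectable basis on $\mathcal Y$ belongs to an anchor invariant general EKF with B$_1$. Every equivariant basis belongs to one with B$_l$ for all $l$.*

*Proof.* Let $D(y)$ be the Jacobian of the vector of all squared distances. Then $D(y)V(y)=0$ and $D(gy)g_*=D(y)$. If $y$ is not coplanar, then $\ker D(y)=\mathcal V_y$.

(a) By continuity it suffices to treat maps $y$ that are not coplanar and have no three collinear landmarks. Fix a landmark $j$, a triple $O$ not containing $j$, and a vector $v$ supported on block $j$. Start from $C=vv^\top$, take a step with $u=0$ and $\Phi=I$, and observe $O$ with $\Psi=I$. The covariance before the update is $vv^\top+VV^\top$, and
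$$\delta=V\xi,\qquad C^+=vv^\top+V(I+V_O^\top V_O)^{-1}V^\top .$$
Since $V_O$ is injective, $\xi\in\mathbb R^6$ is arbitrary.

By B$_1$, the point $y^+=y\boxplus E(y)^{-1}V\xi$ has the same distances as $y$. By continuity in $\xi$, it lies in the orbit of $y$ and not in the mirror orbit. Its derivative at $\xi=0$ is $V$, so it covers a neighbourhood of $y$ in that orbit.

Let $a$ and $b$ be corresponding rows of $D(y^+)\tau$ and $D(y)$. Preservation of the variance with $v=0$ gives $aV=0$. For general $v$ it then gives $(av)^2=(bv)^2$. So $a=\pm b$ on block $j$, and the sign is $+$ for small $\xi$.

Neither $y^+$ nor $\tau$ depends on $j$, $O$ or $v$. Hence $D(y^+)\tau=D(y)$. This says that $DE$ is locally constant, and therefore constant, on each of these orbits. Since $\ker D=\mathcal V$, the basis is projectable.

Now assume B$_2$. Write $y^+=gy$ with $g$ near the identity, and let $C_1=\tau C^+\tau^\top$. A second observation of $O$ must not change the distances to first order in its innovation. So the columns of
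$$D(y^+)C_1=D(y)v\,(\tau v)^\top$$
that belong to $O$ vanish. If $v\ne0$, then $v\notin\mathcal V_y$, so $D(y)v\neq0$ and $(\tau v)_O=0$.

Thus $\tau v-g_*v$ is an infinitesimal rigid motion that vanishes at three non-collinear points, and it is zero. Varying $j$ gives $\tau=g_*$. Hence $g\mapsto g_*^{-1}E(gy)$ is locally constant, and therefore constant.

(b) Choose a smooth function $r>0$ on $\mathcal Y$ that is smaller than the distance to the complement of $\mathcal Y$. Write $E(y)\eta=V(y)\xi+\delta_\perp$ with $\delta_\perp\perp\mathcal V_y$. Using the exponential of $\mathbb{SE}(3)$, put
$$y\boxplus\eta=\exp(\xi)\Big(y+\frac{\delta_\perp}{\sqrt{1+|\delta_\perp|^2/r(y)^2}}\Big).$$
This is a retraction on $\mathcal Y$ with basis $E$. Combine it with any retraction of the pose. The filter is anchor invariant by Theorem 2.

After the step of Definition 3, $C=C_0+V\Phi'V^\top$, where the rows of $C_0$ in $O$ vanish and $C_0$ gives the original distance variances. The update has $\delta\in\mathcal V$, so the map moves by a rigid motion $g$. Also $C^+=C_0+V\Phi''V^\top$ for some $\Phi''$.

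If $E$ is projectable, then $D(gy)\tau=D(y)$, which gives B$_1$. If $E$ is equivariant, then $\tau=g_*$. The new covariance then has the same form, and B$_l$ follows by induction. ∎

### D. Proof of Theorem 3

Let $C$ have block $(i,i)$ equal to $I$, plus a term $vv^\top$ with $v^i=0$, and take zero pose covariance. Observe landmark $i$ with $\Psi=I$. Then $\delta$ is an arbitrary vector supported on block $i$.

For $j\ne i$, let $\tau_j$ and $E_j$ be the $j$-th block rows of $\tau$ and $E$. Property A with $v=0$ shows that $\tau_j$ vanishes on block $i$. For general $v$ it gives $\tau_jv=\pm v^j$. A vector space is not the union of two proper subspaces, so one sign works for all $v$. That sign is $+$ for small $\delta$.

Hence $E_j(y^+)=E_j(y)$. Differentiating in $\delta$ gives $\partial E_j/\partial y^i=0$ for all $i\neq j$.

Now rotate the map continuously about the point $y^j$. The block $E_j$ stays constant. By Lemma 2(a), it is also multiplied on the left by the rotation. This is impossible, since $E_j$ has rank 3. ∎

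### E. Proof of Theorem 4

We use the following standard facts [16]–[19]. Here $x$ generates $H^2(\mathbb{CP}^m;\mathbb Z)$.

- **(F1)** Over a CW complex of dimension $d$, every real vector bundle has a stable inverse of rank $d$. A stably trivial bundle of rank greater than $d$ is trivial.
- **(F2)** An oriented bundle $\mathcal W$ of rank 6 has formal roots $t_1,t_2,t_3$, with Pontryagin class $p=\prod(1+t_i^2)$ and Euler class $\chi=t_1t_2t_3$. In particular, $p_3=\chi^2$.
- **(F3)** If an integral class $c$ reduces to $w_2(\mathcal W)$, the associated complex half-spinor bundle has Chern character $4e^{c/2}\big(\prod\cosh\frac{t_i}2+\prod\sinh\frac{t_i}2\big)$.
- **(F4)** For every complex vector bundle on $\mathbb{CP}^m$, the coefficient of $x^m$ in $\mathrm{ch}\cdot\big(x/(1-e^{-x})\big)^{m+1}$ is an integer.
- **(F5)** $\pi_6(\mathbb{SO}(6))=\pi_6(\mathbb{SU}(4))=0$.

**Step 1: A family of regular maps.** Put $m=N-3$ and identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For a unit vector $\zeta\in\mathbb C^{m+1}$, define
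$$y^1=(0,1),\qquad y^2=(0,2),\qquad y^j=(\zeta_{j-2},\,j)\quad(3\le j\le N).\tag{7}$$
These maps are regular. Multiplying $\zeta$ by $e^{\mathrm i\alpha}$ rotates the map by $\alpha$ about the vertical axis. The quotient of the family by these rotations is $\mathbb{CP}^m$.

Let $L$ be the real plane bundle on $\mathbb{CP}^m$ formed by the horizontal planes. It underlies the hyperplane bundle, so $p(L)=1+x^2$ and $w_2(L)=x \bmod 2$. The spaces $\mathbb R^{3N}$ and $\mathcal V_y$ descend to the bundles
$$\mathcal T=N(L\oplus\mathbb R),\qquad \mathcal V\cong2(L\oplus\mathbb R).$$
The quotient $\mathcal Q=\mathcal T/\mathcal V$ is therefore stably isomorphic to $(m+1)L$.

**Step 2: Necessity for $l\ge2$.** An equivariant basis trivializes $\mathcal T$. But $p_1(\mathcal T)=Nx^2\ne0$ when $m\ge2$. By Lemma 2(a), B$_2$ is impossible for $N\ge5$.

**Step 3: Necessity for $l=1$.** A projectable basis defines a surjection from the trivial bundle $\mathbb R^{3N}$ onto $\mathcal Q$. Its kernel $\mathcal W$ is an orientable bundle of rank 6, with
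$$p(\mathcal W)=(1+x^2)^{-(m+1)},\qquad w_2(\mathcal W)=(m+1)x\bmod2,\qquad \chi(\mathcal W)=qx^3$$
for some integer $q$. We show that this is impossible for $m\ge4$.

If $m\ge6$, then (F2) gives $q^2=-\binom{m+3}{3}$, a contradiction.

For $m=4,5$, put $a(x)=(x/2)/\sinh(x/2)$. The formula for $p(\mathcal W)$ gives
$$\prod\cosh\frac{t_i}2=\Big(\cosh\frac x2\Big)^{-(m+1)},\qquad \prod\sinh\frac{t_i}2=\frac{qx^3}{8}\,a(x)^{m+1}.$$
Apply (F3) and (F4) with $c=(2k-m-1)x$, where $k$ is any integer. Since $x/(1-e^{-x})=e^{x/2}a(x)$, the coefficient of $x^m$ in
$$e^{kx}\Big[4\Big(\frac{x}{\sinh x}\Big)^{m+1}+\frac q2\,x^3a(x)^{2m+2}\Big]$$
is an integer.

- For $m=4$, take $k=0$. We have $(x/\sinh x)^5=1-\frac56x^2+\frac38x^4+\cdots$, and the second term in the bracket is odd. The coefficient is $3/2$.
- For $m=5$, take $k=1$. We have $(x/\sinh x)^6=1-x^2+\frac8{15}x^4+\cdots$ and $a^{12}=1-\frac12x^2+\cdots$. The coefficient is $4\big(\frac1{120}-\frac16+\frac8{15}\big)+\frac q2\big(\frac12-\frac12\big)=3/2$.

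Both cases are contradictions. Hence B$_1$ is impossible for $N\ge7$.

**Step 4: Existence for $N=3,4$.** We build bases on the larger set $\mathcal Y'$ of non-collinear maps with $y^1\ne y^2$. We then restrict them to $\mathcal Y_N$ and apply Lemma 2(b). All bundle isomorphisms can be taken smooth.

Let $n\in S^2$ be the direction of $y^2-y^1$. The components of $y^j-y^1$ perpendicular to $n$, for $j\ge3$, form a nonzero vector of $(n^\perp)^{m+1}$. The remaining coordinates range over a contractible set. Hence $\mathcal Y'$ is homotopy equivalent to the sphere bundle of $(m+1)TS^2$.

The group $\mathbb{SE}(3)$ acts freely and properly on $\mathcal Y'$, with quotient $\mathbb{CP}^m\times\mathbb R^N$. The family (7) represents the factor $\mathbb{CP}^m$. The bundles of Step 1 extend over this quotient, and $L$ pulls back to $n^\perp$.

For $N=3$ the quotient is contractible. For $N=4$ it is homotopy equivalent to $S^2$, and $\mathcal T$ is orientable of rank 12 with $w_2=0$. In both cases $\mathcal T$ is trivial, and a trivialization is an equivariant basis.

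**Step 5: Existence for $N=5,6$ and $l=1$.** It suffices to find a rank-6 stable inverse $\mathcal W$ of $(m+1)L$ whose pullback to $\mathcal Y'$ is trivial. Indeed, $\mathcal W\oplus\mathcal Q$ is then trivial by (F1). Pull a trivialization back to $\mathcal Y'$. Identify the pullback of $\mathcal W$ with the trivial bundle of the spaces $\mathcal V_y$, and that of $\mathcal Q$ with the bundle of the spaces $\mathcal V_y^\perp$. The result is a basis whose $\mathcal V^\perp$ component is equivariant, that is, a projectable basis.

For $N=5$, take any rank-6 stable inverse of $3L$ on $\mathbb{CP}^2$. Its pullback is stably trivial, because $n^\perp\oplus\mathbb R$ is trivial. The space $\mathcal Y'$ has the homotopy type of an $S^5$-bundle over $S^2$, with cells in dimensions $0,2,5,7$. The pullback is trivial over the 5-skeleton by (F1). The trivialization extends over the last cell by (F5).

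For $N=6$, use the projection $\mathbb{CP}^3\to\mathbb{HP}^1=S^4$ that sends a complex line to its quaternionic span. The tautological bundle $\gamma$ of $\mathbb{HP}^1$ pulls back to the real bundle $2L$. Choose a rank-6 stable inverse of $2\gamma$ on $S^4$, and let $\mathcal W$ be its pullback to $\mathbb{CP}^3$.

On $\mathcal Y'$, the bundle $\gamma$ becomes $n^\perp\oplus n^\perp$. This is pulled back from a rank-4 bundle on $S^2$, so it has a unit section. The mapping $\mathcal Y'\to S^4$ therefore factors through the unit sphere bundle of $\gamma$, which is $S^7$. Every rank-6 bundle on $S^7$ is trivial by (F5). Hence the pullback of $\mathcal W$ is trivial. ∎

### F. Proof of Theorem 5

An equivariant basis has $\mu=0$, and one exists for $N=3,4$. The basis $E=I$ has $\mu=1$.

Let $N\ge5$. Take the family (7), with rotations $g_\alpha$ about the vertical axis, and define
$$M(\zeta,\alpha)=g_{\alpha*}^{-1}E(g_\alpha y(\zeta)),\qquad \bar M(\zeta)=\frac1{2\pi}\int_0^{2\pi}M(\zeta,\alpha)\,d\alpha .$$
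Then $\bar M(e^{\mathrm i\alpha}\zeta)=g_{\alpha*}\bar M(\zeta)$. If $\bar M$ were invertible everywhere, it would trivialize $\mathcal T$, contradicting $p_1(\mathcal T)\ne0$. So $\bar M(\zeta)\eta=0$ for some $\zeta$ and some $\eta\ne0$.

The function $w(\alpha)=M(\zeta,\alpha)\eta$ is $2\pi$-periodic, nowhere zero, and has mean zero. Wirtinger's inequality gives $\int|w'|^2\ge\int|w|^2$. Hence $|w'(\alpha_0)|\ge|w(\alpha_0)|$ for some $\alpha_0$. With $y_0=g_{\alpha_0}y(\zeta)$,
$$g_{\alpha_0*}\,w(\alpha_0+\alpha)=g_{\alpha*}^{-1}E(g_\alpha y_0)E(y_0)^{-1}\,g_{\alpha_0*}\,w(\alpha_0).$$
Differentiating at $\alpha=0$ shows that the matrix in the definition of $\mu$ has norm at least 1 at $y_0$. ∎

### G. Proof of Theorem 6

Left multiplication by $\exp(e_g)$ is a deterministic rigid body transformation, and $\mathrm{ad}_{\exp(e_g)}$ is its Jacobian $Q_1$. It therefore preserves $(\hat y,C)$. Also $He_g=0$. Applying the calculation of (3) to $e-e_g$ shows that the new $(\hat y,C)$ is given by (3) with $\omega=\hat R^\top\nu$.

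With $t=\hat R^\top(b+\nu\times\hat p-e_p)$, we have
$$e^i-\nu\times\hat f^i-b=\hat R\,(\delta^i-\omega\times\hat y^i-t).$$
So $\omega$ is the least-norm, least-squares rotation fitted to $\delta$ at $\hat y$. The recursion for $(\hat y,C)$ is thus closed, and Lemma 1 gives anchor invariance.

In the scenario of Property A with $i\notin\mathcal I$, Appendix A gives $e_\theta=0$ and $e^j=0$ for $j\in\mathcal I$. In the scenario of Property B$_l$ it gives $e^j=-e_\theta\times\hat f^j$, and the fit is unique for non-collinear landmarks. In both cases $\nu=-e_\theta$ and $b=0$, so $e_g=0$. ∎

### H. Proof of Theorem 7

We compare four priors, in the manner of a Bell inequality. Put $a=\hat y^2-\hat y^1$, $b=\hat y^3-\hat y^1$ and $n=a\times b\neq0$, and fix a unit vector $w$. For $s,t\in\{\pm1\}$, let
$$v_{st}=(w,\ w-tn,\ w+sn).$$
This is an infinitesimal rigid motion with angular velocity $sa+tb$. Hence $C=\varepsilon^2v_{st}v_{st}^\top$ arises from exact landmarks and an uncertain robot pose.

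Observe landmark 1 with $\Psi=\varepsilon^2I$ and innovation $2\varepsilon w$. The Kalman correction is $\varepsilon v_{st}$. It changes $a$ by $-\varepsilon tn$ and $b$ by $\varepsilon sn$.

The covariance of $(y^1,y^2)$ does not involve $s$, and that of $(y^1,y^3)$ does not involve $t$. By conditions 1 and 2, the updated differences have the form $a_t$ and $b_s$. By condition 3, $a_t\cdot b_s=a\cdot b$ in all four cases. Therefore
$$(a_+-a_-)\cdot(b_+-b_-)=0.$$

Suppose that every correction were at distance less than $\varepsilon|n|/\sqrt2$ from the Kalman correction. Then $(a_+-a_-)/2$ and $(b_+-b_-)/2$ would be nonzero, and would make angles of less than $45^\circ$ with $-n$ and $n$ respectively. Their inner product would be negative, a contradiction. ∎
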